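# Cuts and Routes: Worst-Case Generation Guarantees from Local Prediction Frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

A masked diffusion model is trained on some local prediction problems and then used for generation tasks that may require others. We determine what its training loss guarantees about those tasks. For any value-independent training weights and any distribution of prompt and target positions, we find the least factor $C$ such that some generator has KL error at most $C$ times the excess population loss, for all data and all predictors. With unrestricted access to the predictor, $C$ is a ratio over monotone cuts of the Boolean lattice. With subexponentially many black-box calls, $C$ is the congestion of a multicommodity flow. It is attained by unmasking and remasking along a random route chosen without looking at token values.

Both upper bounds hold for every vocabulary. The matching lower bounds use tokens of $n$ bits, with $n$ large, and a call returns one next-bit probability. The main step realizes any table of local errors, up to a small overhead, by an instance on which no planner, search procedure or verifier within the call budget beats the shortest route. In this model, a predictor can be converted efficiently and without loss from one reveal schedule to another exactly when their local prediction frequencies agree. Without a call budget, conversion is always possible.

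## 1 Introduction

A masked diffusion model learns to fill in single positions from partial contexts, and its objective is a weighted sum of these local losses. It is then asked to continue a prompt, fill a gap, or generate in an order that training seldom visited. The inference procedure may plan its order, remask tokens, search, or consult a verifier. Suppose the training loss is close to its minimum. Which tasks can then be solved, how accurately, and by what procedure?

Train–inference alignment answers by training on each local problem as often as the sampler uses it. Anonymous (2027) showed that these frequencies do not fix the output distribution, because they omit how the early and late parts of a reveal path are paired. This leaves the status of alignment unclear. It might be unnecessary, since the true conditionals along any one order determine the whole distribution. A sampler that exploits more than frequencies might also do much better than they suggest.

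We settle the worst-case question, and the answer depends on computation. Consider training on two tasks: given position 1, generate 3 and then 2; given position 2, generate 4 and then 1. Now exchange the targets, so that position 1 must be completed to $\{1,2,4\}$ and position 2 to $\{1,2,3\}$. An unrestricted generator solves the new tasks with error at most the excess training loss. For long tokens, a generator making subexponentially many calls has no bounded factor at all.

**Contributions.**

(i) **We compute the best guarantee with and without a call budget.** For all value-independent weights and task distributions, the optimal factors are a routing congestion and a cut ratio. They are achievable on every vocabulary and optimal for long tokens, with the budget counted in next-bit calls (Theorem 4).

(ii) **We prove that black-box inference cannot beat shortest routes in the worst case.** This holds for any table of local errors and for all tasks at once, even with a perfect verifier. With $d$ positions and $N$ calls, it needs only polynomially many bits $n$ per token and loses $O(d+\log nN)$ bits per local problem (Theorem 5).

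(iii) **We identify the roles of alignment and remasking.** In the same model, frequency matching is necessary and sufficient for efficient lossless transfer between schedules. Some objectives need remasking. Guaranteeing every prompt costs total training weight $2^d-1$, against $d$ without a budget (Section 5).

(iv) **We extend two conclusions to calls that return whole probability vectors.** Routing remains optimal for each single task over large vocabularies. For the standard objective, the two regimes are exponentially far apart already at vocabulary size $O(d)$ (Section 6).

## 2 Background and Motivation

Any-order and absorbing objectives average local losses over reveal orders, and the chain rule makes them likelihood bounds (Uria et al., 2014; Hoogeboom et al., 2022). Shih et al. (2022) weight each local problem by its use at inference. Anonymous (2027) describes these weights as flows on the Boolean lattice and studies what the flows leave undetermined. We use that description, but allow weights that come from no schedule and samplers that remask (Wang et al., 2025).

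The closest optimality result is due to Zhang et al. (2027). For weights that depend only on the number of visible positions, they find the best conversion of a predictor, with a lower bound from threshold secret sharing. Their converter has unrestricted access. They also obtain additive penalties at fixed vocabulary size, which we do not generalize. Cai & Shi (2026) characterize uniform control of the joint distribution for compatible models under block losses. Our cut formula covers arbitrary weights, prompts and incompatible predictors. Its two ingredients are known. Incoherent forecasts are dominated by coherent ones (de Finetti, 1974; Gilio & Sanfilippo, 2011), and secret sharing realizes monotone profiles of relative entropy (Ibinson et al., 2007).

Particular orders and conditioning problems are known to be computationally harder than others (Papadopoulos et al., 2024; Gupta et al., 2024; Kim et al., 2025). These examples do not say which guarantees an efficient procedure can transfer from one family of masks to another. Our main contribution is that characterization: Theorem 5 and the lower bound in Theorem 4(b).

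## 3 What a Training Objective Guarantees

How much generation error can one bit of excess loss conceal? Two quantities on the Boolean lattice give the answer.

Logarithms are base two. Let $\mu$ be a law on $\Sigma^d$, with $\Sigma$ finite and marginals $\mu_S$. An *edge* is a pair $e=(S,i)$ with $S\subset[d]$ and $i\notin S$. A predictor $q$ supplies a distribution $q_e(\cdot\mid x_S)$ on $\Sigma$ for every edge and context. These need not be the conditionals of one joint law. For weights $w_e\ge0$, the local regrets and the excess loss are

$$r_e(q;\mu)=\mathbb E_\mu\,\mathrm{KL}\big(\mu(X_i\in\cdot\mid X_S)\,\|\,q_e(\cdot\mid X_S)\big),\qquad \mathcal E_w(q;\mu)=\sum_{e:\,w_e>0}w_er_e(q;\mu).$$

A schedule $\rho$ is a law on complete orders. It gives the weights $T\rho$, where $(T\rho)_e$ is the probability that the order uses $e$. The *standard objective* comes from the uniform schedule.

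**Definition 1 (Tasks and factors).** A *task* is a pair $A\subsetneq B\subseteq[d]$: given the prompt $x_A$, extend it to $x_B$. A *generator* maps $q$, the task and the prompt to an output law $\Gamma(\cdot\mid x_A)$. Its error on one task, and under a task distribution $p$, is

$$R_{A,B}=\mathbb E_\mu\,\mathrm{KL}\big(\mu(X_{B\setminus A}\in\cdot\mid X_A)\,\|\,\Gamma(\cdot\mid X_A)\big),\qquad R_p=\mathbb E_{(A,B)\sim p}R_{A,B}.$$

The generator knows $w$ and $p$ but not $\mu$. It has *factor* $C$ if $R_p\le C\mathcal E_w$ for all $(\mu,q)$ with $\mathcal E_w<\infty$.

**Definition 2 (Call interface).** Let $\Sigma=\{0,1\}^n$. A *call* names $e$, $x_S$ and a proper prefix of a token. It returns the exact conditional probability of the next bit under $q_e(\cdot\mid x_S)$, or $1/2$ if the prefix has probability zero. An *$N$-call generator* is a randomized algorithm that makes at most $N$ adaptive calls. Its other computation is unlimited.

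Sampling or scoring a token takes $n$ calls. Equivalently, the model has a binary vocabulary and $d$ fields of $n$ bits, masks cover whole fields, and each field is decoded from left to right.

**Definition 3 (Routes).** A *route* for $(A,B)$ is a sequence of distinct sets from $A$ to $B$, all containing $A$. Each step reveals one position, which uses an edge, or remasks one position. A *route sampler* draws a route independently of all token values. It samples from $q_e$ at each reveal and erases a token at each remasking.

Given a route law for each task, let the *exposure* $f_e$ be the probability of using $e$ when the task is drawn from $p$. Define

$$C_{\rm route}(w,p)=\min\{C:\text{some choice of route laws has } f_e\le Cw_e\text{ for all }e\}.\tag{1}$$

A family $\mathcal U$ of subsets of $[d]$ is an *up-set* if it is closed under taking supersets. Its boundary $\partial\mathcal U$ consists of the edges $(S,i)$ with $S\notin\mathcal U$ and $S\cup\{i\}\in\mathcal U$. Define

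$$C_{\rm cut}(w,p)=\min\{C:\ p(A\notin\mathcal U,\,B\in\mathcal U)\le C\,w(\partial\mathcal U)\text{ for all up-sets }\mathcal U\}.\tag{2}$$

An empty minimum is $\infty$. A route crosses every boundary that separates its endpoints, so $C_{\rm cut}\le C_{\rm route}$.

**Theorem 4 (Optimal factors).** Fix $d$, $w$ and $p$.

(a) If $C_{\rm cut}$ is finite, then on every vocabulary some generator has factor $C_{\rm cut}$. On $\{0,1\}^n$ with $n\ge2^d$, no generator has a factor $C<C_{\rm cut}$.

(b) If $C_{\rm route}$ is finite, then on every vocabulary some route sampler has factor $C_{\rm route}$. It draws fewer than $2^d$ tokens, and at most $C_{\rm route}\|w\|_1$ on average. Conversely, for each $0\le C<C_{\rm route}$ there is $c>0$ such that, for all large $n$, every generator making at most $2^{cn}$ calls has an instance with $\mathcal E_w<\infty$ and
$$R_p\ge C\,\mathcal E_w+cn.$$

The route bound follows from the chain rule and data processing (Appendix A). For the cut bound, we replace $q$ by a joint law $\nu$ with essentially no larger loss. The level sets of $S\mapsto\mathrm{KL}(\mu_S\|\nu_S)$ are then up-sets (Appendix B). The converse in (b) is the subject of Section 4.

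**The pairing that computation cannot change.** The left side of (2) equals $p(B\in\mathcal U)-p(A\in\mathcal U)$. Thus $C_{\rm cut}$ depends only on the separate laws of prompts and targets. In contrast, $C_{\rm route}$ depends on how they are paired.

For the opening example, put weight $1/2$ on each of $(\{1\},3)$, $(\{1,3\},2)$, $(\{2\},4)$ and $(\{2,4\},1)$. The two original tasks, taken equally often, have $C_{\rm cut}\le C_{\rm route}=1$. Exchanging their targets preserves $C_{\rm cut}$. It makes $C_{\rm route}$ infinite, because the only trained edge that reveals position 4 has a context without position 1.

## 4 When No Sampler Beats the Shortest Route

Can search combine inaccurate predictions into something better than any single route? We show that in the worst case it cannot, whatever the local errors are.

Give each reveal edge a length $\ell_e\ge0$ and each remasking length zero. Let $\mathrm{dist}_\ell(A,B)$ be the length of a shortest route. If $r_e\le\ell_e$ for all edges, following that route gives $R_{A,B}\le\mathrm{dist}_\ell(A,B)$.

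**Theorem 5 (Shortest routes are optimal).** There is an absolute constant $c_0$ with the following property. Let $\ell_e\in[0,L]$ be arbitrary lengths, let $N\ge1$, and let $n\ge c_0d\,(dL+d+\log N)$. For every $N$-call generator there are $\mu$ and $q$ such that, for all edges and all tasks simultaneously,

$$r_e(q;\mu)\le\ell_e+\Delta,\qquad R_{A,B}\ge\mathrm{dist}_\ell(A,B),$$

where $\Delta=6d+2\log(2N+d)+\log(nd)+7$. Moreover, for a prompt drawn from $\mu_A$, the output lies in the support of $\mu_B$ with probability at most $2^{-\mathrm{dist}_\ell(A,B)}$. These conclusions hold even if calls may also ask whether a partial assignment has positive $\mu$-probability.

The data are uniform on the cliques of a sparse random $d$-partite graph. On edge $e$, the predictor hides each true extension among roughly $2^{\ell_e}$ decoys. A generator can enlarge a known clique by guessing a true extension, and it can shrink one for free.

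The difficulty is to exclude every other way of combining information. Except with very small probability, each new vertex is attached to just one previously known clique. The discovered graph is then chordal, so separate discoveries never merge into a new clique. Every successful output traces back to a route, and the guessing probabilities multiply along it (Appendix C).

The dual of (1) is a system of edge lengths. Applying Theorem 5 to those lengths proves the converse in Theorem 4(b).

## 5 How Alignment and Remasking Enter

When can a predictor trained under one schedule serve another? Call a map $q\mapsto q'$ a *lossless conversion* from $\rho$ to $\sigma$ if $\mathcal E_{T\sigma}(q';\mu)\le\mathcal E_{T\rho}(q;\mu)$ for all $\mu$ and $q$.

**Corollary 6 (Frequency matching is a computational requirement).** A lossless conversion exists between any two schedules. If $T\rho=T\sigma$, the identity is one. If $T\rho\ne T\sigma$, there is $c>0$ such that, for all large $n$, no lossless conversion lets every $q'_e(\cdot\mid x_S)$ be sampled with at most $2^{cn}$ calls to $q$.

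Equal frequencies therefore mark exactly the schedules that are efficiently interchangeable as objectives, although they do not determine the output law.

**Corollary 7 (The cost of prompts).** Under the standard objective, each single task $(A,B)$ has
$$C_{\rm cut}=1,\qquad C_{\rm route}=\binom d{|A|}.$$
The least total weight $\|w\|_1$ giving $C_{\rm cut}\le1$ for every single task is $d$. For $C_{\rm route}\le1$ it is $2^d-1$.

Both corollaries are proved in Appendix D.

**Remasking is necessary.** Let $d=3$, with unit weights on $(\varnothing,1)$, $(\{1\},2)$, $(\{2\},3)$ and $(\{2,3\},1)$. Generate positions 1 and 2, remask 1, generate 3, and regenerate 1. This has factor one for unconditional generation. Every order without remasking uses an untrained edge, even if it is chosen adaptively. If $\mu$ is the point mass at $000$ and $q$ outputs $1$ exactly on the untrained edges, every such order fails although the excess loss is zero.

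## 6 Calls That Return Whole Distributions

Does the gap depend on reading tokens bit by bit? A *vector call* names $x_S$ and returns $q_{(S,i)}(\cdot\mid x_S)$ for all $i\notin S$, as a forward pass does. Two lower bounds hold for this stronger interface.

**Proposition 8 (Single tasks).** Let $p$ be concentrated on one task. For every $N$ and every $C<C_{\rm route}$, there is a finite vocabulary on which no generator making $N$ vector calls has factor $C$.

**Proposition 9 (Small vocabularies).** Let $8$ divide $d$, and let $\Sigma$ be a finite field of size $V\ge d/2$. Use the standard objective, and let $A$ be the first half of the positions. Every generator making $N$ vector calls has an instance with
$$\mathcal E_w\le2d\,e^{-d/16}\log V,\qquad R_{A,[d]}\ge\tfrac d8\log V-\log(N+1).$$

An unrestricted generator has $R_{A,[d]}\le\mathcal E_w$ on every such instance. Both proofs make conditioning require the inversion of a one-way map, following the idea of Gupta et al. (2024) (Appendix E).

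## 7 Conclusion

Local prediction frequencies determine the best worst-case guarantee for generation. For long tokens, the guarantee is a cut ratio with unrestricted access and a routing congestion with subexponentially many next-bit calls. Value-independent unmasking and remasking attain the second bound.

The results concern population loss, value-independent weights and black-box access. They leave room for planners to help on structured data. We have not determined the exact factors at a fixed small vocabulary, or for mixtures of tasks under vector calls.

## A Route samplers

We use two standard facts throughout. If $P$ is supported on a set $D$, then
$$\mathrm{KL}(P\|Q)\ge-\log Q(D).\tag{3}$$
If $\mu\ll\nu$ and $F(S)=\mathrm{KL}(\mu_S\|\nu_S)$, then $F$ is nondecreasing. By the chain rule, the conditionals of $\nu$ have
$$r_{(S,i)}=F(S\cup\{i\})-F(S),\qquad R_{A,B}=F(B)-F(A).\tag{4}$$

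### A.1 The upper bound in Theorem 4(b)

Fix a route $S_0,\dots,S_m$ and draw the prompt from $\mu_A$. Let $\nu_j$ be the law of the sampler's state on $S_j$, and put $D_j=\mathrm{KL}(\mu_{S_j}\|\nu_j)$. Then $D_0=0$. A reveal along $e$ adds exactly $r_e$, by the chain rule. A remasking cannot increase $D_j$, by data processing. The prompt is never erased, so $D_m=R_{A,B}$.

Hence $R_{A,B}$ is at most the sum of the regrets on the route. For random routes, convexity of KL gives $R_p\le\sum_ef_er_e$. Optimal route laws in (1) make this at most $C_{\rm route}\mathcal E_w$. The expected number of reveals is $\|f\|_1\le C_{\rm route}\|w\|_1$, and a route has fewer than $2^d$ steps. ∎

### A.2 The converse in Theorem 4(b), given Theorem 5

We use the length duality for multicommodity flows (Onaga & Kakusho, 1971). The possible exposure vectors form a polytope $\mathcal F$. If $C<C_{\rm route}$, it is disjoint from the closed convex set $\{f:f\le Cw\}$. Strict separation gives a nonzero $\ell^0$ with
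$$\min_{f\in\mathcal F}\langle\ell^0,f\rangle>\sup_{f\le Cw}\langle\ell^0,f\rangle.$$
Finiteness of the supremum forces $\ell^0\ge0$. Scale so that $\max_e\ell^0_e=1$. The inequality then reads
$$\delta:=\mathbb E_p\,\mathrm{dist}_{\ell^0}(A,B)-C\langle\ell^0,w\rangle>0.$$

Take $L=n/(2c_0d^2)$, $\ell=L\ell^0$ and $N=\lfloor2^{cn}\rfloor$. For small $c$ and large $n$, Theorem 5 applies and gives
$$R_p-C\mathcal E_w\ge\delta L-C\|w\|_1\Delta.$$
Here $\Delta\le2cn+O(\log n)$ because $d$ is fixed. The right side is at least $cn$ once $c$ is small enough and $n$ is large. ∎

## B Unrestricted generators

### B.1 The upper bound in Theorem 4(a)

Let $U$ be uniform on $\Sigma^d$. For $\eta\in(0,1)$, let $q^\eta$ mix each prediction with the uniform one, giving the latter weight $\eta$. Then $r_e(q^\eta;\mu)\le r_e(q;\mu)-\log(1-\eta)$. Let $\nu$ minimize
$$\Psi(\nu)=\mathcal E_w(q^\eta;\nu)+\eta\,\mathrm{KL}(\nu\|U).$$

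The first term is finite, continuous and convex in $\nu$, since conditional entropy is concave. At a law with a zero, the second term has derivative $-\infty$ in the direction of $U$. So the minimizer has full support. Its first-order condition says that
$$g(x)=\sum_{e=(S,i)}w_e\log\frac{\nu(x_i\mid x_S)}{q^\eta_e(x_i\mid x_S)}+\eta\log\frac{\nu(x)}{U(x)}$$
is constant in $x$. The constant is $\mathbb E_\nu g=\Psi(\nu)\ge0$. Averaging under any $\mu$, and regarding $\nu$ as a predictor, gives
$$\mathcal E_w(\nu;\mu)\le\mathcal E_w(q^\eta;\mu)+\eta d\log|\Sigma|\le\mathcal E_w(q;\mu)+o(1)\qquad(\eta\to0).$$

Let $\Gamma_\eta$ output the conditionals of $\nu$. With $F$ as in (4), each $\mathcal U_t=\{S:F(S)>t\}$ is an up-set. Therefore
$$R_p(\Gamma_\eta)=\int_0^\infty p(A\notin\mathcal U_t,\,B\in\mathcal U_t)\,dt\le C_{\rm cut}\int_0^\infty w(\partial\mathcal U_t)\,dt=C_{\rm cut}\,\mathcal E_w(\nu;\mu).$$

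The tables $\Gamma_\eta$ do not depend on $\mu$. Let $\Gamma$ be a subsequential limit as $\eta\to0$. Lower semicontinuity of KL gives $R_p(\Gamma)\le C_{\rm cut}\mathcal E_w(q;\mu)$ for every $\mu$. ∎

### B.2 The lower bound in Theorem 4(a)

Let $0\le C<C_{\rm cut}$, and take an up-set $\mathcal U$ violating (2). Then $\varnothing\notin\mathcal U$ and $[d]\in\mathcal U$.

Share a secret bit $a$ by the scheme of Ito et al. (1987). Draw bits $y_D$, one for each $D\notin\mathcal U$, uniformly subject to having XOR $a$. Position $i$ stores all $y_D$ with $i\notin D$, padded to $n$ bits. A set in $\mathcal U$ is contained in no such $D$, so it holds every bit and determines $a$. A set $S\notin\mathcal U$ misses $y_S$, so its contents are independent of $a$.

Let $\mu^0,\mu^1$ be the laws for the two secrets, and let $q$ give the conditionals of their average. For either secret, $F(S)=\mathbf 1\{S\in\mathcal U\}$, so $\mathcal E_w=w(\partial\mathcal U)$ by (4).

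If $A\notin\mathcal U$ and $B\in\mathcal U$, the two laws have the same prompt distribution and disjoint sets of completions. By (3), any generator has error at least one bit on average over the two secrets. For one secret, therefore,
$$R_p\ge p(A\notin\mathcal U,\,B\in\mathcal U)>C\mathcal E_w.\qquad∎$$

## C Proof of Theorem 5

### C.1 The random instance

Set
$$M=2N+d,\quad s=2\log M+4d+4,\quad K=L+s,\quad \lambda=\lceil(d+2)L+3s+3\rceil,\quad\varepsilon=2^{-\lambda}.$$
Choose $c_0$ so that the hypothesis implies $n\ge2d\lambda$. For $e=(S,i)$, put $k_e=\ell_e+s\le K$ and $m_e=\lambda(|S|+1)\le n/2$.

A *vertex* is a pair $(i,y)\in[d]\times\Sigma$. We identify a partial assignment with its set of vertices. Draw the following bits independently.

- Each vertex, and each pair of vertices at distinct positions, has a *graph bit* equal to 1 with probability $\varepsilon$.
- Each triple $(e,x_S,y)$ has a *decoy bit* equal to 1 with probability $2^{k_e-m_e}$.

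A partial assignment is *valid* if the graph bits of all its vertices and pairs are 1. Write $(x_S,y)$ for $x_S$ extended by $y$ at position $i$. Given that $x_S$ is valid, these extensions are valid independently, each with probability $2^{-m_e}$.

An *$e$-bucket* is the set of $2^{m_e}$ tokens sharing a given prefix of length $n-m_e$. For valid $x_S$ and an $e$-bucket $b$, define
$$\mathrm{list}(e,x_S,b)=\{y\in b:\ (x_S,y)\text{ is valid, or the decoy bit of }(e,x_S,y)\text{ is }1\}.$$

Let $\mu$ be uniform on the valid complete assignments. At a valid context, $q_e$ chooses a uniform bucket and then a uniform member of its list. If the list is empty, it chooses a uniform member of the bucket. At an invalid context, $q_e$ is uniform.

### C.2 The regrets

Let $G$ be the event that, for every edge $e$ and every valid $x_S$,

- the number of valid extensions is within a factor 2 of $2^{n-m_e}$, and
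- every list has at most $6nd\,2^{k_e}$ members.

There are at most $2^{2nd}$ triples $(e,x_S,b)$. By Chernoff bounds, the first condition fails at a given context with probability at most $2\exp(-2^{n/2}/8)$. A list size is binomial with mean at most $2^{k_e+1}$, so the second fails for a given list with probability at most $2^{-6nd}$. Since $n\ge2d\lambda\ge54d$, a union bound gives $\Pr(G)\ge1/2$.

On $G$, fill the remaining positions one at a time. The number of valid completions of a valid $x_S$ is then within a factor $2^d$ of $\prod_{j=|S|}^{d-1}2^{n-\lambda(j+1)}$. In particular, $\mu$ is well defined, and validity is the same as positive $\mu$-probability. Taking ratios gives, for valid arguments,
$$\mu(X_i=y\mid x_S)\le4^d\,2^{m_e-n},\qquad \mu_A(x_A)\le\frac{4^d\,2^{-n|A|}}{\Pr(x_A\text{ is valid})}.\tag{5}$$
The second bound uses $\Pr(x_A\text{ is valid})=\varepsilon^{|A|(|A|+1)/2}$.

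Every valid extension has $q_e(y\mid x_S)\ge2^{m_e-n}/(6nd\,2^{k_e})$. Hence, on $G$,
$$r_e\le2d+k_e+\log(6nd)\le\ell_e+\Delta.$$

### C.3 Searching for a valid extension

We allow two kinds of query. A *test* reports whether a partial assignment is valid. A *list query* returns $\mathrm{list}(e,x_S,b)$ and is allowed once $x_S$ has tested valid. Each call can be answered from one test and at most one list query. We also test the output, for a total of at most $2N+1\le M$ queries.

**Lemma 10.** Fix a task and a prompt $x_A$, and condition on $x_A$ being valid. The output is a valid extension $x_B$ with probability at most $2^{-\mathrm{dist}_\ell(A,B)-4d-2}$.

*Proof.* Fix the algorithm's coins, and assume it never repeats a list query. As in generic-model lower bounds (Shoup, 1997), we track what has been established and treat coincidences separately.

**Bookkeeping.** We maintain *candidates*. A candidate is *pending* until we *open* it by recording whether it is valid. A partial assignment is *certified* if it is contained in $x_A$ or in an opened valid candidate.

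When a list for $e=(S,i)$ returns $y$ and $(x_S,y)$ is not certified, $(x_S,y)$ becomes a candidate. It has edge $e$, *context* $x_S$ and *new vertex* $(i,y)$. A vertex is *used* if it lies in $x_A$ or is the new vertex of an earlier candidate.

Just before a query is answered, we open the following pending candidates, one at a time.

- Before a test of $z$: those whose new vertex lies in $z$.
- Before $\mathrm{list}((S,i),x_S,b)$: those whose context contains $x_S$ and whose new vertex is $(i,y)$ with $y\in b$.

We stop at the first *accident*, meaning one of these events:

1. A tested assignment is valid but not certified.
2. A list creates a candidate whose new vertex is already used.
3. A list for $e$ contains two unused tokens that agree in their first $n-m_e+\lambda$ bits.

Before an accident, new vertices are distinct and lie outside $x_A$. Every context was certified before its candidate was created. By induction, a certified assignment consists of prompt vertices and new vertices of opened valid candidates. In particular, it contains no new vertex of a pending candidate.

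**Step 1: there are at most $M^2$ openings.** A test causes at most $d\le M$ openings. Consider a candidate with edge $e'$ that is opened before $\mathrm{list}(e,x_S,b)$. Its context strictly contains $x_S$, since list queries are not repeated. So $m_e\le m_{e'}-\lambda$. As accident 3 has not occurred, $b$ contains at most one such candidate from each earlier list. Thus a list query also causes at most $M$ openings.

**Step 2: discoveries do not merge.** A *labelled history* is an accident-free record of answers and openings, together with the validity of all pending candidates. Call a vertex or pair *forced* if it lies in $x_A$ or in a valid candidate. We claim:

> If all vertices and pairs of $z$ are forced, then $z$ is contained in $x_A$ or in a single valid candidate.

Suppose $z\not\subseteq x_A$. Each vertex of $z$ outside $x_A$ is the new vertex of a valid candidate. Let $v$ be the one created last, and let $c$ be its candidate.

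For any other $u\in z$, let $c'$ be the earliest valid candidate containing $\{u,v\}$. The context of $c'$ lies in $x_A$ or in an earlier valid candidate, so it cannot contain both vertices. The new vertex of $c'$ is therefore $u$ or $v$. If it were $u$, then $v$ would have been created before $u$. So it is $v$, and $c'=c$. Hence $z\subseteq c$, as claimed.

**Step 3: accidents are rare.** A labelled history is an event $H\cap Z$ of the following form. The event $H$ sets to 1 the forced graph bits and the decoy bits of invalid candidates. The event $Z$ says that certain assignments are invalid and certain decoy bits are 0, so it is decreasing.

Harris's inequality (1960) states that $\mathbb E[\phi\mid Z]\le\mathbb E\phi$ for an increasing function $\phi$ and a decreasing event $Z$ of independent bits. We may therefore bound increasing functions by conditioning on $H$ alone.

Consider a test of $z$ that is uncertified after the openings. It contains no new vertex of a pending candidate. If it lay in a pending candidate, it would thus lie in that candidate's context and be certified. By Step 2, $z$ has an unforced graph bit. So accident 1 has conditional probability at most $\varepsilon$.

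Next consider a list query and a used vertex $(i,y)$, with $y\in b$ and $(x_S,y)$ uncertified after the openings. Suppose $(x_S,y)$ lay in a pending candidate. It cannot lie in the context, so it contains the new vertex. That vertex is not in the certified assignment $x_S$, so it is $(i,y)$. But then the candidate would have been opened. Step 2 again gives an unforced bit, so $y$ is listed with probability at most $\varepsilon+2^{k_e-m_e}\le2^{K+1}\varepsilon$.

An unused vertex belongs to no forced bit. Given $H$, the unused tokens in $b$ are listed independently, each with probability at most $2^{K+1-m_e}$. Their expected number is at most $2^{K+1}$, and accident 3 has probability at most
$$2^{m_e}\,2^{m_e-\lambda}\,(2^{K+1-m_e})^2=4^{K+1}\varepsilon.$$

The expected number of used vertices is at most $d+M2^{K+1}\le M2^{K+2}$. Summing over the queries and using the definition of $\lambda$,
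$$\Pr(\text{accident})\le M\varepsilon\,\big(1+M2^{2K+3}+4^{K+1}\big)\le16M^24^K\varepsilon\le2^{-dL-4d-3}.\tag{6}$$

**Step 4: an opening rarely succeeds.** Let $c$ be about to be opened, with edge $e$ and decoy bit $\xi$. Condition on the history and on the validity of all other pending candidates. This event has the form
$$H\cap Z\cap\big(\{c\text{ is valid}\}\cup\{\xi=1\}\big),$$
with $H$ and $Z$ as above but without the constraints imposed by the candidate $c$ itself. Neither involves $\xi$. Also, $H$ fixes no graph bit involving the new vertex of $c$, since no other candidate contains that vertex.

Harris's inequality gives $\Pr(c\text{ is valid}\mid H\cap Z)\le2^{-m_e}$, while $\Pr(\xi=1\mid H\cap Z)=2^{k_e-m_e}$. So $c$ is valid with conditional probability at most $2^{-k_e}$.

Let $Y_j=2^{k_e}$ if the $j$th opening occurs, has edge $e$ and finds a valid candidate. Otherwise let $Y_j=0$. Each $Y_j$ has conditional mean at most 1 given the past. Hence
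$$\mathbb E\prod_{j\in J}Y_j\le1\qquad\text{for every }J\subseteq[M^2].\tag{7}$$

**Step 5: success requires a route.** Suppose the output $x_B$ is valid and no accident occurs. Then $x_B$ is certified. Since $B\ne A$, it lies in an opened valid candidate. The new vertex of this candidate is outside $x_A$, so its context contains $x_A$. That context either equals $x_A$ or lies in a valid candidate opened earlier.

Repeating this argument gives a nonempty set $J$ of successful openings. Their edges are the reveals of a walk from $A$ to $B$ through supersets of $A$. Deleting loops leaves a route, so their total length is at least $\mathrm{dist}_\ell(A,B)$. Thus $\prod_{j\in J}Y_j\ge2^{\mathrm{dist}_\ell(A,B)+s|J|}$.

By (7), Markov's inequality and a union bound over $J$, this has probability at most
$$2^{-\mathrm{dist}_\ell(A,B)}\big((1+2^{-s})^{M^2}-1\big)\le2^{-\mathrm{dist}_\ell(A,B)}\cdot2M^22^{-s}=2^{-\mathrm{dist}_\ell(A,B)-4d-3}.$$
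Adding (6) and using $\mathrm{dist}_\ell(A,B)\le dL$ proves the lemma. ∎

### C.4 One instance for all tasks

On $G$, let $\alpha_{A,B}$ be the probability of a valid output when the prompt is drawn from $\mu_A$. By (5) and Lemma 10,
$$\mathbb E\big[\mathbf 1_G\,\alpha_{A,B}\big]\le4^d\,2^{-\mathrm{dist}_\ell(A,B)-4d-2}.$$
There are at most $3^d$ tasks, so
$$\mathbb E\Big[\mathbf 1_G\sum_{(A,B)}\alpha_{A,B}\,2^{\mathrm{dist}_\ell(A,B)}\Big]\le\frac14.$$

Since $\Pr(G)\ge1/2$, some instance in $G$ has $\alpha_{A,B}\le2^{-\mathrm{dist}_\ell(A,B)}$ for every task. Then (3) and Jensen's inequality give $R_{A,B}\ge\mathrm{dist}_\ell(A,B)$. Appendix C.2 bounds its regrets. On $G$, a verifier call is a test, so the last assertion of Theorem 5 is also covered. ∎

## D Consequences for schedules and prompts

**Proof of Corollary 6.** Let $w=T\rho$, and give the task $(S,S\cup\{i\})$ probability $(T\sigma)_{S,i}/d$. A generator for these tasks is a predictor $q'$, and $R_p=\mathcal E_{T\sigma}(q';\mu)/d$. A lossless conversion is therefore a generator with factor $1/d$.

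Each complete order crosses the boundary of each nontrivial up-set exactly once. So $C_{\rm cut}=1/d$, and Theorem 4(a) gives a conversion.

Suppose $C_{\rm route}\le1/d$. Then some exposure satisfies $f\le T\rho/d$, and so $\|f\|_1\le1$. Every route has at least one reveal, so every route used has exactly one. That reveal must be the task's own edge. Hence $f=T\sigma/d$ and $T\sigma\le T\rho$. Both vectors sum to $d$, so they are equal. If they differ, Theorem 4(b) applies with $C=1/d$. ∎

**Proof of Corollary 7.** Under the standard objective every nontrivial boundary has weight one, so $C_{\rm cut}=1$.

Every route starts with an edge out of $A$. These edges have total weight $\binom d{|A|}^{-1}$, which gives $C_{\rm route}\ge\binom d{|A|}$. For equality, condition a uniform order on passing through $A$, follow it to $[d]$, remask down to $B$, and delete loops.

For the weight bounds, the up-sets $\{S:i\in S\}$ have disjoint boundaries. The task $(\varnothing,[d])$ needs weight one on each, and a single order attains the total $d$.

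For routes, each $A\ne[d]$ needs outgoing weight at least one. It suffices to put unit weight on $(S,\min([d]\setminus S))$ for every $S\ne[d]$, follow these edges to $[d]$, and remask. ∎

## E Vector calls

Let $\varphi$ be a uniformly random permutation of a set of size $W$. An algorithm given $u$ and $N$ evaluations of $\varphi^{-1}$ finds $\varphi(u)$ with probability at most $(N+1)/W$. Indeed, count its output as one more query. Until a query succeeds, $\varphi(u)$ is uniform on the unqueried points.

In both constructions below, the prompt determines $u$, any correct completion determines $\varphi(u)$, and a vector call needs at most one evaluation of $\varphi^{-1}$. By (3) and Jensen's inequality, some $\varphi$ then gives
$$R_{A,B}\ge\log W-\log(N+1).\tag{8}$$

**Proof of Proposition 8.** Form a network on the supersets of $A$, with capacity $w_e$ on reveals and infinite capacity on remaskings. The maximum flow from $A$ to $B$ equals the minimum cut capacity $\kappa$ (Ford & Fulkerson, 1956). Decomposing flows into paths gives $C_{\rm route}=1/\kappa$. The sink side $\mathcal U$ of a minimum cut is an up-set of supersets of $A$. If $A=\varnothing$, then $C_{\rm route}=C_{\rm cut}$ and Theorem 4(a) applies.

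Otherwise, let the prompt positions hold independent uniform $t$-bit strings with XOR $u$. Share the secret $\varphi(u)$ among the other positions, bit by bit as in Appendix B.2. Arrange that a set $D\subseteq[d]\setminus A$ determines the secret if $A\cup D\in\mathcal U$ and is otherwise independent of it. Call this law $\mu$.

Let $\nu$ be the same construction with an independent uniform secret. It does not involve $\varphi$, and $\mathrm{KL}(\mu_S\|\nu_S)=t\,\mathbf 1\{S\in\mathcal U\}$.

Let $q$ give the conditionals of $\nu$, except on edges with $i\in A$ and $S\cup\{i\}\in\mathcal U$. There it reconstructs the secret by a fixed rule, applies $\varphi^{-1}$ and outputs the correct $x_i$. By (4), the regret is $t$ on the edges of the minimum cut and zero elsewhere. So $\mathcal E_w=t\kappa$, while (8) gives $R_{A,B}\ge t-\log(N+1)$. Since $C\kappa<1$, a large $t$ violates factor $C$. ∎

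**Proof of Proposition 9.** Put $g=d/8$ and fix $d/2$ distinct field elements. The prompt lists the values there of a uniform polynomial of degree less than $d/2$. Let $u\in\Sigma^g$ be its top $g$ coefficients. Any $3d/8$ prompt tokens are uniform and independent of $u$. The second half lists the values of the polynomial of degree less than $g$ with coefficients $\varphi(u)$. Any $g$ of these determine $\varphi(u)$.

Call $(S,i)$ *bad* if $S$ has fewer than $g$ positions in the second half and $S\cup\{i\}$ has more than $3d/8$ in the first. On any other edge, the true conditional either does not depend on $\varphi$ or is computed by interpolating the secret and evaluating $\varphi^{-1}$ once. Let $q$ be exact on these edges, and uniform on bad edges and at impossible contexts. Each bad edge has regret at most $\log V$.

Generate a uniform order from independent uniform reveal times in $[0,1]$. If it uses a bad edge, then by time $1/2$ it has revealed either more than $3d/8$ prompt positions or fewer than $d/8$ other positions. By Hoeffding's inequality, each event has probability at most $e^{-d/16}$. An order has $d$ edges, so $\mathcal E_w\le2d\,e^{-d/16}\log V$. Finally, apply (8) with $W=V^g$. ∎
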